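\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\one}{\mathbf 1}

\title{A Sharp Phase Transition of Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how many Gaussian measurements a hard thresholding algorithm needs when it starts from zero and keeps $k$ of $d$ coordinates, with $k/d\to0$. We show that the columns selected by the algorithm have an explicit asymptotic form, and we use it to locate two phase transitions, including their constants.

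\medskip\noindent{\bf Damped Steps.}
For a $K$-sparse signal and any step size $\eta\le K/(6k)$, hard thresholding pursuit has a {\em sharp} transition at $n^*=(2/\eta)K\log(d/K)$. This is the threshold of $\ell_1$-minimization divided by the step size. Above $n^*$ every signal is recovered to any fixed accuracy, and exactly if its dynamic range is bounded. Below $n^*$ there is a signal on which the algorithm stalls. Iterative hard thresholding has the same transition when $\eta k/K$ is below an absolute constant, for dynamic ranges up to exponentially large in $(\eta k/K)^{-1/2}$. A guarantee valid for all starting points requires at least $1/\eta$ times more measurements.

\medskip\noindent{\bf Unit Steps.}
When $k$ is much larger than $K$, we compute the limiting error of every iterate of the original iterative hard thresholding algorithm. It decays geometrically above $n=(3+\sqrt5)\,k\log(d/k)$ and diverges below.
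\end{abstract}

\section{Introduction}
A basic problem of compressed sensing is to recover a $K$-sparse vector $x^*\in\mathbb R^d$ from $y=Ax^*$, where $A\in\mathbb R^{n\times d}$ has i.i.d.\ $N(0,1/n)$ entries. For $\ell_1$-minimization the required sample size is known precisely. When $K/d\to0$, recovery of a fixed signal switches from failure to success at $n\sim2K\log(d/K)$ \cite{DT,ALMT}. Iterative hard thresholding (IHT) \cite{BD} and hard thresholding pursuit (HTP) \cite{F} are much cheaper alternatives. Given a sparsity parameter $k\ge K$ and a step size $\eta$, both start at $x^0=0$ and compute
\begin{equation}\label{eq:alg}
b^{t+1}=x^t+\eta A^\top(y-Ax^t),\qquad \Omega_{t+1}=\{\text{indices of the $k$ largest }|b^{t+1}_i|\}.
\end{equation}
IHT takes $x^{t+1}=\Hk(b^{t+1})$, the restriction of $b^{t+1}$ to $\Omega_{t+1}$. HTP takes the least-squares solution supported on $\Omega_{t+1}$.

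These algorithms show clear phase transitions in experiments \cite{MD,BT}, but the theory consists of sufficient conditions. Most rest on the restricted isometry property (RIP) or a restricted condition number \cite{BD,F,JTK,SL,ZL}, and \cite{BCTT} converted conditions of this kind into Gaussian sample sizes. Cartis and Thompson \cite{CT} obtained much better bounds for IHT by excluding all spurious fixed points. Exact asymptotics are available for approximate message passing \cite{BM}, also under sublinear sparsity \cite{Tak}. That algorithm has a correction term that cancels the memory between iterations, and \eqref{eq:alg} does not.

Our starting point is the work of Shen and Li \cite{SL}, who found the tight expansion factor of $\Hk$ and left two questions. The first is to establish a sharp phase transition for hard thresholding algorithms. The second is to quantify how large $k$ may be chosen when $K$ is unknown.

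An example shows what a sharp answer has to capture. Let $\nm{x^*}=1$ and $R=\sqrt{2\log(d/k)/n}$. The $k$ largest correlations between $y$ and the irrelevant columns are about $R$. Suppose that $x^*$ has a few large entries and about $K$ entries just below $R$. The first iteration misses the latter and fills the support with false columns, each of which has a component $Ry$. After the large entries are fitted, the residual has squared norm about $KR^2$, so each false column gets a coefficient of about $R\cdot KR^2$. A missing entry competes with the value $\eta R$. It can therefore enter only if $KR^2<\eta$. This condition depends on how the false columns were {\em selected}, which is invisible to the RIP and to the set of fixed points. We prove that it is the right condition for all signals, although later iterations may select, drop and reselect many other columns.

\subsection{Summary of Contributions}
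\begin{enumerate}
\item We determine, in operator norm, the submatrix visited by a greedy algorithm in any fixed number of iterations.
\item We prove that HTP, and IHT with a small constant step, have a sharp phase transition at $n^*=(2/\eta)K\log(d/K)$. To our knowledge, no matching upper and lower bounds were known for these algorithms run from zero. We also prove that an analysis which ignores the starting point cannot get below $n^*/\eta$.
\item For IHT with $\eta=1$ and $K=o(k)$, we find the error of every iterate and the transition $n=(3+\sqrt5)k\log(d/k)$. This gives the largest admissible $k$ for Gaussian matrices.
\end{enumerate}
The results concern noiseless measurements of a signal chosen independently of $A$. They do not cover every step size. Section~\ref{sec:con} lists what remains open.

\subsection{Notation}
We write $\nm\cdot$ for the Euclidean and operator norms, $a_j$ for the columns of $A$, and $Q=A^\top A$. Subscripts that are sets denote restrictions, and $Q_E=A_E^\top A_E$. The indices in $S=\operatorname{supp}(x^*)$ are {\em true} and the others are {\em false}. We normalize $\nm{x^*}=1$. The signal has {\em dynamic range at most $D$} if each non-zero entry has magnitude at least $1/(D\sqrt K)$. We set $\Omega_0=\emptyset$ and
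\[
r^t=y-Ax^t,\quad \rho_t=\nm{r^t},\quad g^t=A^\top r^t,\quad \phi^t=x^t+g^t,\quad \tau_t=\min_{i\in\Omega_{t+1}}|b^{t+1}_i|.
\]
Thus $b^{t+1}=(1-\eta)x^t+\eta\phi^t$. All limits are taken along a deterministic sequence of signals and dimensions with
\begin{equation}\label{eq:regime}
k\to\infty,\qquad k/d\to0,\qquad kR^2=\frac{2k\log(d/k)}{n}\to\Gamma\in(0,\infty).
\end{equation}
In particular $k=o(n)$. The step size is fixed. We write ``w.h.p.'' for ``with probability tending to one''. A vector or matrix is $o(1)$ if its norm is.

\subsection{Roadmap}
Section~\ref{sec:key} describes the selected columns. Section~\ref{sec:imp} derives the transition for damped steps, and Section~\ref{sec:unit} treats the unit step. Section~\ref{sec:con} concludes. The full proofs are in the appendix.

\section{The Key Approximation}\label{sec:key}
The following definition isolates the way in which greedy algorithms access the matrix. Treating $A_S$ as known is only a device of the analysis.

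\begin{definition}[Greedy Procedure]
Initially the columns $A_S$ have been read. In round $t=0,\dots,T$, the procedure picks a unit vector $u^t$ in the span $V_t$ of the columns read so far, and receives $A^\top u^t$. It then reads a set $J_t$ of at most $2k$ unread columns, namely those with the largest $|\ip{a_j}{u^t}|$. The choices of $u^t$ and $|J_t|$ may depend on everything received so far.
\end{definition}

IHT and HTP are of this form, with $u^t=r^t/\rho_t$ and with $J_t$ the false indices that appear in the support for the first time in $\Omega_{t+1}$. We call $J_t$ the $t$-th {\em generation}.

\begin{theorem}[Structure of the Selected Columns]\label{thm:key}
Assume \eqref{eq:regime}, fix $T$, and run any greedy procedure. Let $I=S\cup J_0\cup\dots\cup J_T$. Let $\sigma^t\in\mathbb R^I$ equal the sign of $\ip{a_j}{u^t}$ on $J_t$ and zero elsewhere. Then the following hold w.h.p.
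\begin{enumerate}
\item[(a)] There is a matrix $\Phi\in\mathbb R^{n\times I}$ with orthonormal columns such that
\[
\Big\lVert A_I-\Phi-R\sum_{t=0}^Tu^t(\sigma^t)^\top\Big\rVert=o(1).
\]
The columns of $\Phi$ indexed by $S\cup J_0\cup\dots\cup J_{t-1}$ span $V_t$.
\item[(b)] Uniformly over $t\le T$ and unit vectors $v\in V_t$, every set $E$ of at most $3k$ columns unread at the start of round $t$ satisfies $\nm{A_E^\top v}^2\le|E|R^2+o(1)$, and at least $2k$ of the unread columns satisfy $|\ip{a_j}v|\ge(1-o(1))R$.
\end{enumerate}
\end{theorem}

\begin{remark}
A selected false column is a new unit direction plus $R$ times the normalized residual that selected it. The worst false columns could instead have their component $R$ along any direction, for instance along the part of the signal that is still missing. This difference accounts for the factor $1/\eta$ in Proposition~\ref{prop:start}.
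\end{remark}

\begin{remark}
The theorem holds for every $\Gamma$, so it does not require a small restricted isometry constant. It also applies to CoSaMP \cite{NT} and subspace pursuit \cite{DM}.
\end{remark}

\begin{proof}(Sketch)
We reveal the unread columns only through their projections on $V_t$. This is a column-wise form of the Gaussian conditioning technique of \cite{Bol,BM}. The unrevealed parts are fresh Gaussian vectors, and they give $\Phi$. Since $\dim V_t=o(n)$, any $m=O(k)$ unread columns have total squared projection at most $mR^2+o(1)$ on any plane in $V_t$. The selected columns use all of this in the direction $u^t$, which leaves nothing for a second direction. Appendix~\ref{app:key} gives the details.
\end{proof}\ren\section{Implications to Compressed Sensing}\label{sec:imp}
In this section $k/K\to\chi\in[1,\infty)$. The classical choice $k=K$ is the case $\chi=1$. Put
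\[
n^*=\frac2\eta K\log(d/K),\qquad \gamma=\lim KR^2=\Gamma/\chi,\qquad\text{so that}\quad n/n^*\to\eta/\gamma .
\]
The threshold of $\ell_1$-minimization corresponds to $\gamma=1$.

\subsection{Hard Thresholding Pursuit}
\begin{theorem}\label{thm:htp}
Consider HTP with $\eta\chi\le1/6$.
\begin{enumerate}
\item[(a)] Suppose $\lim n/n^*>1$. For every $\epsilon>0$ there is $T$ such that, for every $K$-sparse signal, w.h.p.\ $\nm{x^t-x^*}\le\epsilon$ for all $t\ge T$. Moreover, for every $D$ there are constants $C$ and $q<1$ such that, for every signal of dynamic range at most $D$, w.h.p.
\begin{equation}\label{eq:lin}
\nm{x^t-x^*}\le Cq^t\quad\text{for all }t\ge0 .
\end{equation}
\item[(b)] Suppose $\lim n/n^*<1$. There is a $K$-sparse signal of dynamic range at most $\eta^{-1/2}$ such that, for every fixed $T$, w.h.p.\ $\nm{x^t-x^*}\ge\sqrt\eta/2$ for all $t\le T$. If $\gamma\le1$, this holds w.h.p.\ for all $t\ge0$ simultaneously.
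\end{enumerate}
\end{theorem}

For example, with $k=K$ and $\eta=1/6$ the transition is at $12K\log(d/K)$. Between $2K\log(d/K)$ and this value, $\ell_1$-minimization recovers the signal of part (b), and HTP never does. Within the stated range, relaxing $k$ beyond $K$ neither lowers nor raises the threshold.

\subsection{Iterative Hard Thresholding}
\begin{theorem}\label{thm:iht}
There are absolute constants $\mathrm C_0,\mathrm C_1>0$ with the following property. Consider IHT with $\eta\chi\le\mathrm C_0$, and let $D^*=\eta^{-1/2}\exp(\mathrm C_1/\sqrt{\eta\chi})$.
\begin{enumerate}
\item[(a)] Suppose $\lim n/n^*>1$. There is $T$ such that, for every $K$-sparse signal, w.h.p.\ $\nm{x^t-x^*}\le1/D^*$ for all $t\ge T$. For every signal of dynamic range at most $D^*$, \eqref{eq:lin} holds w.h.p.
\item[(b)] Suppose $\lim n/n^*<1$. Then the conclusion of Theorem~\ref{thm:htp}(b) holds.
\end{enumerate}
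\end{theorem}

Hence $n^*$ is the sharp threshold for linear convergence on the signals of dynamic range at most $D$, for every $D\in[\eta^{-1/2},D^*]$. Part (b) of both theorems needs only $\eta\chi\le1/4$.

The difficulty in part (a) is that a support may mix several generations. A later generation is correlated with an earlier one, and the mixture fits the missing entries better than orthogonal columns would. On the other hand, the residual shrinks after a generation enters, so older generations are less correlated with the missing entries. We show that the second effect dominates the first. This is why the constant is exactly $2/\eta$, without a correction factor $1+O(\eta)$.

\subsection{The Role of the Starting Point}
\begin{proposition}\label{prop:start}
Consider IHT or HTP with $\eta\chi\le1/4$, and let $x^*$ have $K$ entries of equal magnitude. If $\gamma\le1$ and $\lim n/n^*<1/\eta$, then w.h.p.\ there is a $k$-sparse starting point from which $\nm{x^t-x^*}\ge1/2$ for all $t$.
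\end{proposition}

The RIP analyses and the fixed-point criterion of \cite{CT} make no use of the starting point, so they cannot succeed below $n^*/\eta$. Between $n^*$ and $n^*/\eta$ there are traps, and the trajectory from zero avoids them.

\section{Hard Thresholding with Unit Step Size}\label{sec:unit}
We turn to IHT with $\eta=1$, the version studied in \cite{BD,SL}. Call the signal {\em concentrated} if $\nm{x^*-\mathcal H_m(x^*)}\to0$ for some $m=o(k)$. This includes all signals with $K=o(k)$. It also includes signals with $K=k$ whose $j$-th largest entry is proportional to $j^{-a}$ with $a>1/2$. Define
\[
W=\Gamma\begin{pmatrix}1&\sqrt\Gamma\\ \sqrt\Gamma&2+\Gamma\end{pmatrix},\qquad n^{**}=(3+\sqrt5)\,k\log(d/k).
\]

\begin{theorem}\label{thm:unit}
Consider IHT with $\eta=1$ and a concentrated signal. For every fixed $t\ge1$,
\[
\nm{x^t-x^*}^2\to\Gamma\,(W^{t-1})_{22}\quad\text{in probability.}
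\]
If $\lim n/n^{**}>1$, these limits decay geometrically in $t$. If $\lim n/n^{**}<1$, then for every $L$ there is $T$ such that w.h.p.\ $\nm{x^t-x^*}\ge L$ for all $t\ge T$.
\end{theorem}

\begin{remark}[Maximum of $k$]
Suppose $K=o(n/\log(d/n))$. The largest sparsity parameter with which IHT reaches every fixed accuracy is asymptotic to $n/((3+\sqrt5)\log(d/n))$.
\end{remark}

\begin{remark}
The constant comes from memory. The first generation is discarded at every even iteration and selected again at every odd one.
\end{remark}

\section{Conclusion and Open Problems}\label{sec:con}
We have located the phase transition of HTP and IHT with damped steps, and that of unit-step IHT on concentrated signals. Both follow from the fact that a false column retains the direction of the residual that selected it.

Several cases remain open. We did not optimize $\mathrm C_0$, and we do not know the largest step for which the threshold equals $n^*$, or whether the restriction $D\le D^*$ is needed. Theorem~\ref{thm:key} applies to CoSaMP and subspace pursuit, but we have not determined their thresholds. Finally, our method does not cover $k$ proportional to $d$.

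\appendix
\section{Technical Lemmas}
We use the bound $\log\binom dm\le m\log(d/k)+k$ and Gaussian concentration for Lipschitz functions. We also use that the singular values of an $n\times m$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt m+z)$ with probability at least $1-2e^{-z^2/2}$, and that the largest has mean at most $\sqrt n+\sqrt m$ \cite{DS}. A union bound gives the first lemma.

\begin{lemma}\label{lem:rip}
Fix $C$. W.h.p., for all $|E|\le Ck$, the singular values of $A_E$ lie in $1\pm(R\sqrt{|E|}+o(1))$.
\end{lemma}

\begin{lemma}\label{lem:plane}
Fix an integer $C$. Let $Z$ be a $p\times(d-|S|)$ matrix with $p=O(k)$, i.i.d.\ $N(0,1/n)$ entries, and columns $z_j$. W.h.p.:
\begin{enumerate}
\item[(i)] $\sum_{j\in E}\nm{P z_j}^2\le|E|R^2+o(1)$ for all $|E|\le2Ck$ and all orthogonal projections $P$ of rank at most two;
\item[(ii)] for every unit vector $v$, at least $Ck$ columns satisfy $|\ip{z_j}v|\ge(1-o(1))R$.
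\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $E$, the function $\sup_P\nm{PZ_E}_F$ is $1$-Lipschitz in $Z$ and has mean at most $\sqrt2\,\mathbb E\nm{Z_E}=o(1)$. A union bound with deviation $(|E|R^2+4k/n)^{1/2}$ proves (i).

For (ii), let $f(v)=\nm{\mathcal H_{2Ck}(Z^\top v)}$ and fix $\epsilon>0$. For fixed $v$, the expected number of entries of $Z^\top v$ above $(1-\epsilon)R$ is much larger than $k$. So the median of $f(v)$ is at least $R\sqrt{2Ck}-o(1)$, and $f(v)$ falls $\epsilon$ below it with probability at most $e^{-n\epsilon^2/2}$. An $\epsilon$-net of the sphere has $e^{o(n)}$ points, and $f$ is $O(1)$-Lipschitz in $v$ by (i). Hence $f(v)^2\ge2CkR^2-o(1)$ for all unit $v$. By (i), the largest $Ck$ entries contribute at most $CkR^2+o(1)$. The next $Ck$ therefore contribute at least $CkR^2-o(1)$, which gives (ii).
\end{proof}

For either algorithm, let $\hat x=\Hk(b^{t+1})$ and $\xi_t=\nm{\hat x-x^t}+\nm{x^{t+1}-\hat x}$.

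\begin{lemma}\label{lem:step}
Suppose the eigenvalues of $Q_{S\cup\Omega_t\cup\Omega_{t+1}}$ lie in $[\lambda_-,\lambda_+]$, with $\lambda_->0$ and $\eta\lambda_+\le4/5$. Let $\Omega=\Omega_{t+1}$, $M=S\setminus\Omega$ and $F=\Omega\setminus S$, so that $|M|\le|F|$. With constants depending only on $\eta$ and $\lambda_\pm$:
\begin{enumerate}
\item[(i)] $\rho_t^2-\rho_{t+1}^2\ge c\xi_t^2$. For IHT one may take $c=1/(5\eta)$, and $\xi_t\le2\eta\sqrt{\lambda_+}\rho_t$.
\item[(ii)] $\eta\nm{g^t_{\Omega_t\cup\Omega}}\le2\xi_t$.
\item[(iii)] $\nm{g^{t+1}_\Omega}+\nm{g^{t+1}_M-b^{t+1}_M/\eta}+\nm{x^{t+1}_F-b^{t+1}_F}\le C\xi_t$.
\item[(iv)] $\rho_{t+1}\le C(\tau_t\sqrt{|M|}+\xi_t)$ and $\tau_t\sqrt{|F|}\le\nm{x_F^{t+1}}+\xi_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta=\hat x-x^t$. The inequality $\nm{\hat x-b^{t+1}}\le\nm{x^t-b^{t+1}}$ reads $\nm\Delta^2\le2\eta\ip{g^t}\Delta$. So moving to $\hat x$ lowers the squared residual by at least $(1/\eta-\lambda_+)\nm\Delta^2$. The least-squares step lowers it further by $\nm{A(x^{t+1}-\hat x)}^2$. This gives (i).

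Next, $\eta g^t_{\Omega_t\cup\Omega}=\Delta+b^{t+1}_{\Omega_t\setminus\Omega}$, and $\nm{b^{t+1}_{\Omega_t\setminus\Omega}}\le\nm{b^{t+1}_{\Omega\setminus\Omega_t}}\le\nm\Delta$. This gives (ii). Part (iii) follows from $g^{t+1}-g^t=-Q(x^{t+1}-x^t)$ and $\nm{x^t_M}\le\xi_t$. Part (iv) follows from (iii), the definition of $\tau_t$, and $\rho_{t+1}^2=\ip{g^{t+1}_{\Omega\cup M}}{x^*-x^{t+1}}$.
\end{proof}

\section{Proofs for Section~\ref{sec:key}}\label{app:key}
\begin{proof}[Proof of Theorem~\ref{thm:key}]
Draw $A_S$ and an independent matrix $Z$ as in Lemma~\ref{lem:plane}, with $p=K+2k(T+1)$ and $C=2T+4$. We generate the rest of $A$ while running the procedure. We maintain an orthonormal basis of $V_t$, extended as $V_t$ grows. The coordinates of an unread column $a_j$ in this basis are the first $\dim V_t$ entries of $z_j$. These determine $J_t$. We then draw $G_t=P_{V_t^\perp}A_{J_t}$ as a fresh Gaussian matrix. Conditionally on the past, the components of the unread columns in $V_t^\perp$ are independent Gaussian vectors. So this construction gives $A$ the correct law.

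Part (b) follows from Lemma~\ref{lem:plane}, since at most $2kT$ false columns have been read.

The matrices $A_S,G_0,\dots,G_T$ have mutually orthogonal ranges. Their singular values are $1+o(1)$ w.h.p., because $k=o(n)$. Let $\Phi$ consist of their polar factors. It remains to identify $P_{V_t}A_{J_t}$. By (b), every $j\in J_t$ has $|\ip{a_j}{u^t}|\ge R'$, where $R'=(1-o(1))R$. For a unit vector $v\in V_t$ orthogonal to $u^t$, or for $v=0$, Lemma~\ref{lem:plane}(i) gives
\[
\sum_{j\in J_t}\Big[\big(|\ip{a_j}{u^t}|-R'\big)^2+\ip{a_j}v^2\Big]\le\sum_{j\in J_t}\Big[\ip{a_j}{u^t}^2+\ip{a_j}v^2-R'^2\Big]\le o(1),
\]
uniformly in $v$. Thus $P_{V_t}A_{J_t}=Ru^t(\sigma^t_{J_t})^\top+o(1)$.
\end{proof}

We now record what the theorem says about \eqref{eq:alg}. If some $r^t=0$, then $x^t=x^*$ almost surely and we stop. Change the signs of columns so that $\sigma^t=\one_{J_t}$, and write vectors in the range of $\Phi$ in the coordinates given by $\Phi$. Let $J=I\setminus S$, and let $s(j)$ be the generation of $j\in J$. As long as the iterates are $O(1)$, we have for $t\le T$
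\begin{align}
r^t&=x^*-x^t-w^t+o(1),\qquad\text{where } w^t=R\sum_{j\in J}x_j^t\,u^{s(j)},\label{eq:r}\\
g^t_S&=r_S^t+o(1),\qquad g^t_J=\big(r_j^t+R\ip{u^{s(j)}}{r^t}\big)_{j\in J}+o(1),\label{eq:g}\\
\phi^t_S&=x^*-w^t_S+o(1),\qquad \phi^t_J=\big(R\ip{u^{s(j)}}{r^t}-w_j^t\big)_{j\in J}+o(1).\label{eq:phi}
\end{align}
For $t\le s(j)$ we have $x_j^t=r_j^t=w_j^t=0$ exactly. Part (b) of the theorem gives
\begin{equation}\label{eq:tau}
\tau_t\ge(1-o(1))\,\eta R\rho_t .
\end{equation}

\section{Proofs for Section~\ref{sec:imp}}
\subsection{The Trajectory above the Threshold}
Assume $\gamma<\eta$. Then $\Gamma<\eta\chi\le1/6$. By Lemma~\ref{lem:rip}, Lemma~\ref{lem:step} applies at all times. Hence $\rho_t$ is non-increasing and comparable to $\nm{x^t-x^*}$. Fix $T$ and $\epsilon$, and work on the event $\rho_T\ge\epsilon$. The $o(1)$ terms may depend on $T$ and $\epsilon$.

Let $e_l$ be the sum of the magnitudes of the $l$-th entries of all the error vectors in \eqref{eq:r}--\eqref{eq:phi}, so that $\nm e=o(1)$. Call $i\in S$ {\em regular} if $e_i\le\nm e^{1/2}|x_i^*|$, and call $j\in J$ {\em regular} if $e_j\le\nm e^{1/2}R$. On regular indices the equations hold entrywise, with errors $o(|x_i^*|)$ and $o(R)$ respectively.

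The irregular true indices carry $o(1)$ of the norm of $x^*$, and there are $o(k)$ irregular false indices. Note that $x_l^{t+1}$ is either $0$, or $b_l^{t+1}$ (IHT), or $\phi^{t+1}_l$ (HTP). By induction on $t$, the entries of $x^t,r^t,w^t,\phi^t$ are $O(|x_i^*|+e_i)$ on $S$ and $O(R+e_j)$ on $J$. So these vectors are $o(1)$ on the irregular indices, and the irregular false indices contribute $o(1)$ to $R\nm{x_J^t}_1$.

\begin{lemma}\label{lem:traj}
Let $\zeta=0$ for HTP. For IHT let $\zeta=\exp(-c_2/\sqrt{\eta\chi})$, with a small absolute constant $c_2$. Let $i\in S$ and $j\in J_s$ be regular. At times up to $T$:
\begin{enumerate}
\item[(a)] $\phi_i^t/x_i^*\in[2/3,2]$ and $x_i^t/\phi_i^t\in[0,2]$.
\item[(b)] If $|\phi_i^s|>|\phi_j^s|$, then $|\phi_i^t|>|\phi_j^t|$ for all $t\ge s$.
\item[(c)] Let $s'\ge s$ satisfy $\rho_{s'}\ge\zeta$, and put $U_j=\max_{t\le s'}|u_j^t|/R$. Then $2\Gamma U_j\le1/2$, and
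\[
|\phi_i^s|/\rho_s\le(1-2\Gamma U_j+o(1))\,|\phi_i^{s'}|/\rho_{s'} .
\]
\end{enumerate}
\end{lemma}

Part (c) is trivial for $s'=s$, since then $U_j=0$. Both proofs below use the following observation. Suppose $J_s$ has a regular member $j$, and (a) holds at time $s$. Then $\phi_j^s=(1+o(1))R\rho_s$. Every regular true $i\notin\Omega_{s+1}$ satisfies $\eta|\phi_i^s|\le|b_i^{s+1}|\le|b_j^{s+1}|=\eta\phi_j^s$, so
\begin{equation}\label{eq:birth}
|\phi_i^s|\le(1+o(1))R\rho_s .
\end{equation}

\begin{proof}[Proof for HTP]
We first show by induction on $t$ that, for regular false $j$,
\begin{equation}\label{eq:H1}
R\nm{x_J^t}_1\le\rho_t/5,\qquad|\phi_j^t|\le(6/5+o(1))R\rho_t,\qquad|u_j^t|\le(1+o(1))R .
\end{equation}
Put $X=R\nm{x^t_J}_1$. The last bound at earlier times gives $|w_j^t|\le(1+o(1))RX$, and so $|x_j^t|\le|\phi_j^t|\le R(\rho_t+X+o(1))$. Summing over at most $k$ indices gives $X\le\Gamma(\rho_t+X)+o(1)$. Since $\Gamma<1/6$, the first two bounds follow. Up to $o(R)$, the entry $r_j^t$ equals $-R\ip{u^{s(j)}}{r^t}$ if $j\in\Omega_t$, and $-w_j^t$ otherwise. This gives the third bound.

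Next we show by induction that, for regular true $i$,
\begin{equation}\label{eq:H2}
|\phi_i^t/x_i^*-1|\le1/9+o(1),\qquad\text{and}\quad\rho_{t+1}\le\rho_t/2\ \text{ if $J_t$ has a regular member.}
\end{equation}
At earlier times $s$, the entry $r_i^s$ is $0$ or $\phi_i^s$ up to $o(|x_i^*|)$. Each regular $j\in\Omega_t$ has $\rho_{s(j)}\ge2\rho_t$. Hence $|w_i^t|\le(\frac15\cdot\frac12\cdot\frac{10}9+o(1))|x_i^*|$, which is the first claim. It implies (a). By \eqref{eq:birth} and the least-squares property,
\[
\rho_{t+1}\le\nm{x^*_{S\setminus\Omega_{t+1}}}+o(1)\le\tfrac98\sqrt\gamma\,\rho_t+o(1)<\rho_t/2 .
\]

For $t>s$, the ratio $\phi_i^t/\phi_i^s$ is at least $4/5-o(1)$, while $|\phi_j^t|\le(3/5+o(1))R\rho_s$. This proves (b). Finally, $2\Gamma U_j\le1/3$ and $\frac54\cdot\frac12<\frac23$, which proves (c).
\end{proof}

\begin{proof}[Proof for IHT]
Let $h=\sqrt{\eta\chi}$, which we take to be small. Then $\Gamma<h^2$ and $\eta\le h^2$. In this proof all constants are absolute. Write $\ell(m)=\min\{1,\eta m\}$. Lemmas~\ref{lem:rip} and \ref{lem:step} give $\nm{Q_E-\mathrm{Id}}\le4h$ for $|E|\le3k$, as well as $\nm{x^t-x^*}\le1.1\rho_t$ and $\xi_t\le3\eta\rho_t$. Hence $R\nm{x_J^t}_1\le2h\rho_t$. It follows that for every $l\in I$,
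\begin{equation}\label{eq:w}
|w_l^t|\le2h\rho_t\max_{t'<t}|u_l^{t'}|\le2h\max_{t'<t}|r_l^{t'}| .
\end{equation}
Since $\phi^t-x^*=(\mathrm{Id}-Q)(x^t-x^*)$, we also have
\begin{equation}\label{eq:top}
\nm{\Hk(\phi^t-x^*)}\le5h\rho_t,\qquad\nm{\Hk(\phi^{t+1}-\phi^t)}\le12h\eta\rho_t .
\end{equation}

\smallskip\noindent{\bf Step 1: true indices.}
Induction with \eqref{eq:w} gives $|\phi_i^t/x_i^*-1|\le5h$, $x_i^t/x_i^*\in[0,1+5h]$ and $|r_i^t|\le2|x_i^*|$. This proves (a). Moreover,
\[
|w_i^{t+1}-w_i^t|\le R\nm{x_J^{t+1}-x_J^t}_1\cdot2|x_i^*|/\rho_t\le9h\eta|x_i^*| .
\]
Combining the two estimates on $\phi_i$,
\begin{equation}\label{eq:slow}
|\phi_i^t/\phi_i^{t'}-1|\le11h\,\ell(|t-t'|).
\end{equation}

\noindent{\bf Step 2: decay after a generation enters.}
We claim that
\begin{equation}\label{eq:decay}
\rho_t\le\big(1-\ell(t-s)/640\big)\rho_s\quad\text{for }t\ge s.
\end{equation}
Define $\psi^t\in\mathbb R^d$ by $\psi_l^t=|\phi_l^t|\,\one\{x_l^t\phi_l^t\le0\}$. A regular true index has $\psi_i^t\ne0$ only if $i\notin\Omega_t$. So \eqref{eq:birth} for the true indices and \eqref{eq:top} for the false ones give $\nm{\Hk(\psi^{s+1})}\le Ch\rho_s$.

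For $t>s$, let $\psi_l'=|\phi_l^t|\,\one\{x_l^{t+1}\phi_l^t\le0\}$. Match the indices leaving the support with those entering it. Suppose $\psi_l'>\psi_l^t$. Then $x_l^t\phi_l^t>0$, so $b_l^{t+1}$ has the sign of $\phi_l^t$ and magnitude at least $\eta|\phi_l^t|$. Thus $l$ must have left the support. Its partner $l'$ satisfies $\psi_{l'}^t=|b_{l'}^{t+1}|/\eta\ge\psi_l'$ and $\psi'_{l'}=0$. Therefore $\psi'$ is entrywise at most a permutation of $\psi^t$.

For fixed $x$, the map $\phi\mapsto|\phi|\one\{x\phi\le0\}$ is $1$-Lipschitz. So $\nm{\Hk(\psi^{t+1})}\le\nm{\Hk(\psi^t)}+12h\eta\rho_t$ by \eqref{eq:top}. Using \eqref{eq:top} once more, we get
\[
\nm{x^*_{S\setminus\Omega_{t+1}}}\le Ch\rho_s\quad\text{for }s\le t\le s+1/\eta .
\]
For these $t$, if $\rho_t\ge\rho_s/2$, then $\nm{g^t_{\Omega_t\cup\Omega_{t+1}}}\ge(1-4h)\nm{x^t-x^*}-Ch\rho_s\ge\rho_s/4$. Lemma~\ref{lem:step}(i),(ii) then give $\rho_t^2-\rho_{t+1}^2\ge\eta\rho_s^2/320$. Summing proves \eqref{eq:decay}.

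\smallskip\noindent{\bf Step 3: part (b).}
Write $\ell=\ell(t-s)$. Induction with \eqref{eq:w} gives
\[
|\phi_j^t|\le2R\rho_s,\quad|x_j^t|\le2\ell R\rho_s,\quad|r_j^t|\le3\ell R\rho_s,\quad|w_j^t|\le6h\ell R\rho_s .
\]
By \eqref{eq:phi} and \eqref{eq:decay}, $|\phi_j^t|\le(1-\ell/640+6h\ell+o(1))R\rho_s$. Comparing with \eqref{eq:slow} proves (b).

\smallskip\noindent{\bf Step 4: part (c).}
We first show that the residual cannot fall much faster than $(1-\eta)^t$. With $O=\Omega_t\setminus\Omega_{t+1}$,
\[
\rho_t^2-\rho_{t+1}^2\le2\ip{g^t}{x^{t+1}-x^t}=2\eta\nm{g^t_{\Omega_{t+1}}}^2+2\nm{x^t_O}^2-2\ip{\phi^t_O}{x_O^t}\le2\eta(1+Ch)\rho_t^2 .
\]
Here we used $\nm{x^t_O}\le3\eta\rho_t$, part (a) for the true indices in $O$, and \eqref{eq:top} for the false ones. Hence $\rho_{t-m}/\rho_t\le(1-\eta)^{-m}e^{C'h\eta m}$. For $s<t\le s'$, consider
\[
\Sigma_t=\sum_{m=1}^{t-s}\eta(1-\eta)^{m-1}\rho_{t-m}/\rho_t .
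\]
Choose $c_2\le\min\{1/64,1/(2C')\}$. Each term with $\eta m\le c_2/h$ is at most $4\eta$. The other terms sum to at most $4$, because $\rho_{t-m}/\rho_t\le2/\zeta$. Therefore $\Sigma_t\le\ell/(8h)$, where now $\ell=\ell(s'-s)$.

By \eqref{eq:w}, $|\phi_j^t|\le R\rho_t(1+2hU_j+o(1))$ for $t\le s'$. Since $|x_j^{t+1}|\le(1-\eta)|x_j^t|+\eta|\phi_j^t|$, we get $|x_j^t|\le R\rho_t(1+2hU_j+o(1))\Sigma_t$. Then \eqref{eq:r} gives
\[
U_j\le(1+2hU_j)\,\ell/(8h)+2hU_j+o(1).
\]
Thus $U_j\le\ell/(4h)$ and $2\Gamma U_j\le h\ell/2$. By \eqref{eq:slow} and \eqref{eq:decay}, the quotient of $|\phi_i^s|/\rho_s$ by $|\phi_i^{s'}|/\rho_{s'}$ is at most $(1+11h\ell)(1-\ell/640)\le1-h\ell/2$. This proves (c).
\end{proof}

\subsection{Proof of Theorems~\ref{thm:htp}(a) and \ref{thm:iht}(a)}
We keep the setting above. By Lemma~\ref{lem:step}(i), some $t<T$ has $\xi:=\xi_t\le C/\sqrt T$. The constants in $O(\xi)$ below do not depend on $T$ or $\epsilon$. Write $x,r,w,g$ for the vectors at time $t+1$, and $\tau=\tau_t$. Note that $\tau\sqrt k=O(1)$. Let $M'$ and $F'$ be the regular parts of the sets $M$ and $F$ of Lemma~\ref{lem:step}. Our aim is to show that
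\begin{equation}\label{eq:goal}
\nm{x_F}^2\le O(\xi)+o(1).
\end{equation}
This is immediate if $F'$ is empty. Otherwise, let $j'\in F'$ have the latest generation, and put $s'=s(j')$.

\smallskip\noindent{\bf The missing entries were small at time $s'$.}
We claim that every $i\in M'$ satisfies
\begin{equation}\label{eq:dom}
|\phi_i^{s'}|\le|\phi_{j'}^{s'}|=(1+o(1))R\rho_{s'} .
\end{equation}
If not, Lemma~\ref{lem:traj}(b) gives $|\phi_i|>|\phi_{j'}|$ at all times from $s'$ on. At time $s'$ we have $|x_i|\ge|x_{j'}|=0$. Whenever $|x_i|\ge|x_{j'}|$, Lemma~\ref{lem:traj}(a) shows that the next value of $b$ satisfies $|b_i|=(1-\eta)|x_i|+\eta|\phi_i|>|b_{j'}|$. So $j'$ is selected only if $i$ is, and $|x_i|\ge|x_{j'}|$ persists. This contradicts $i\in M$ and $j'\in F$.

\smallskip\noindent{\bf Case 1: $\rho_{s'}\ge\zeta$.}
Lemma~\ref{lem:traj}(a) gives $|r_i^s|\le(1+o(1))|\phi_i^s|$ at every time $s$. With Lemma~\ref{lem:traj}(c) and \eqref{eq:dom}, we obtain $|u_i^{s(j)}|\le(1-2\Gamma U_j+o(1))R$ for all $i\in M'$ and $j\in F'$. Put
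\[
X=\nm{x_{F'}}_1,\qquad Y=\sum_{j\in F'}|x_j|(1-2\Gamma U_j)\in[X/2,X],\qquad m=\nm{x_{F'}}^2/X\ge X/k ,
\]
where we may assume $X>0$. The vector $w'=R\sum_{j\in F'}x_ju^{s(j)}$ equals $w+o(1)$. It satisfies
\[
\nm{w'_{M'}}_1\le(\gamma+o(1))Y,\qquad|w_j'|\le R^2XU_j\le kR^2mU_j\quad(j\in F').
\]
By \eqref{eq:g} and then \eqref{eq:r},
\[
\ip{x_F}{g_F}=\ip{x_F+w}r+o(1)=-\nm{x_F+w_J}^2+\ip{w_S}{g_S}+o(1).
\]
By Lemma~\ref{lem:step}(iii), $g$ is $O(\xi)$ on the support. On $M$ it is within $O(\xi)$ of a vector whose entries are at most $\tau/\eta$ in magnitude. Consequently
\[
mY-o(1)\le\nm{x_{F'}+w'_{F'}}^2\le\frac\tau\eta\nm{w'_{M'}}_1+O(\xi)+o(1)\le\frac\gamma\eta\,\tau Y+O(\xi)+o(1).
\]
The same lemma gives $\tau X\le\nm{x_{F'}}^2+O(\xi)=mX+O(\xi)$, and so $\tau Y\le mY+O(\xi)$. Therefore
\[
(1-\gamma/\eta)\,mY\le O(\xi)+o(1).
\]
Since $\gamma<\eta$ and $\nm{x_{F'}}^2\le2mY$, this proves \eqref{eq:goal}. Lemma~\ref{lem:step}(iv) now gives $\rho_T\le CT^{-1/4}+o(1)$. For large $T$ this contradicts $\rho_T\ge\epsilon$.

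\smallskip\noindent{\bf Case 2: $\rho_{s'}<\zeta$.}
This occurs only for IHT. By \eqref{eq:dom}, $|x_i^*|\le2R\zeta$ on $M'$. By Lemmas~\ref{lem:rip} and \ref{lem:step}(iii), $\nm{x-x^*}\le2\nm{x_M^*}+O(\xi)$. For large $T$, the error is then at most $10\sqrt\eta\,\zeta$ from time $T$ on. This is at most $1/D^*$ if $\mathrm C_1=c_2/2$ and $\mathrm C_0$ is small. If the dynamic range is at most $D^*$, then $M'$ is empty, and we again contradict $\rho_T\ge\epsilon$.

\smallskip\noindent{\bf Linear convergence.}
We have proved the approximate recovery statements. For the stated dynamic ranges $D$, we have also shown that $\rho_T<\epsilon$ w.h.p., for any $\epsilon$ and a suitable $T$. Let $t\ge T$ be arbitrary, and use the notation of Lemma~\ref{lem:step}. We have $g_F^{t+1}=A_F^\top A_S(x^*-x^{t+1})_S-Q_Fx_F^{t+1}$. Theorem~\ref{thm:key}(b) for round $0$ covers all sets $F$ at once, and gives
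\[
\nm{x_F^{t+1}}\le C\big(R\sqrt{|F|}+o(1)\big)\rho_{t+1}+C\xi_t .
\]
By Lemma~\ref{lem:step}(iv) and $|M|\le|F|$, it follows that $\rho_{t+1}\le C(R\sqrt{|M|}+o(1))\rho_{t+1}+C\xi_t$. Now $|M|\le D^2K\nm{x^{t+1}-x^*}^2$, so $R\sqrt{|M|}\le CD\epsilon$. For small $\epsilon$ we get $\rho_{t+1}\le C\xi_t$. Lemma~\ref{lem:step}(i) then gives $\rho_t^2\ge(1+c)\rho_{t+1}^2$, which proves \eqref{eq:lin}.\qed

\subsection{A Trapping Lemma}
The equations \eqref{eq:r}--\eqref{eq:phi} allow $o(k)$ exceptional indices in each iteration. The next lemma shows that near a strict fixed point these cannot accumulate, however long the algorithm runs.

Assume $\eta\chi\le1/4$ and $\gamma\le1$, and let the entries of $x^*$ be $O(k^{-1/2})$. Let $B=J_0$, with $|B|\le k$, be read in the direction $u^0=y/\nm y$. Let $\bar x=O(1)$ have support $\bar\Omega\subset S\cup B$ with $|\bar\Omega|=k+o(k)$. Put $\bar g=A^\top(y-A\bar x)$ and $\bar\rho=\nm{y-A\bar x}$. Suppose there are constants $0<\eta\theta<\lambda\le\theta$ such that:
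\begin{itemize}
\item the non-zero entries of $\bar x$ have magnitude at least $(\lambda-o(1))/\sqrt k$, and $\bar g_{\bar\Omega}=o(1)$;
\item $\nm{\bar g_E}^2\le\theta^2|E|/k+o(1)$ for all $E$ disjoint from $\bar\Omega$ with $|E|\le3k$;
\item at least $ck$ indices outside $\bar\Omega$ have $|\bar g_l|\ge(\theta-o(1))/\sqrt k$.
\end{itemize}

\begin{lemma}\label{lem:trap}
For every small fixed $\alpha>0$, the following holds w.h.p. Suppose $|\Omega_{t_0}\triangle\bar\Omega|=o(k)$ and $\nm{x^{t_0}-\bar x}^2\le\alpha^3$. For IHT, suppose the entries of $x^{t_0}$ on $\Omega_{t_0}$ have magnitude at least $\eta(\theta-\sqrt\alpha)/\sqrt k$. For HTP, suppose $x^{t_0}$ is the least-squares solution on $\Omega_{t_0}$. Then the total number of entries into the support after time $t_0$ is at most $\alpha^2k$.
\end{lemma}
\begin{proof}
Multiply the signal and all the iterates by $\sqrt k$. Constants do not depend on $\alpha$.

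\smallskip\noindent{\bf Static estimates.}
Theorem~\ref{thm:key}(a) gives $A_{S\cup B}=\mathrm{Id}+Rx^*\one_B^\top+o(1)$. So $Q_{S\cup B}$ has eigenvalues in $[c,2+\Gamma]$, and $Q_{S\cup B}-\mathrm{Id}$ is within $o(1)$ of a matrix with entries $O(1/k)$. Combine this with Theorem~\ref{thm:key}(b) for round $1$ and with Lemma~\ref{lem:rip}. For all $|E|\le\alpha k$ and all $v$ supported on $S\cup B\cup E$, we get
\begin{equation}\label{eq:small}
\nm{((Q-\mathrm{Id})v)_E}\le C\sqrt\alpha\nm v,\qquad c\nm v^2\le\nm{Av}^2\le(2+\Gamma+C\sqrt\alpha)\nm v^2 .
\end{equation}
Since $\eta(2+\Gamma)\le3/4$, Lemma~\ref{lem:step} applies on such supports.

Let $x$ be supported on a set $\Omega$ of size $k$, with $m=|\Omega\setminus\bar\Omega|\le\alpha k/3$. Put $z=x-\bar x$, so that $\nm{y-Ax}^2=\bar\rho^2-2\ip{\bar g}z+\nm{Az}^2$. By \eqref{eq:small},
\[
\nm{Az}^2\ge(1-C\sqrt\alpha)\nm{z_{\Omega\triangle\bar\Omega}}^2+c\nm{z_{\Omega\cap\bar\Omega}}^2 .
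\]
On the $m+o(k)$ indices of $\bar\Omega\setminus\Omega$ we have $|z_l|\ge\lambda-o(1)$. Minimizing over the other entries gives the first bound below, and the Cauchy--Schwarz inequality gives the second:
\begin{align}
\nm{y-Ax}^2&\ge\bar\rho^2-(\theta^2-\lambda^2+C\sqrt\alpha)m-o(k),\label{eq:static}\\
\nm z^2&\le Cm+C\big(\nm{y-Ax}^2-\bar\rho^2\big)_++o(k).\label{eq:close}
\end{align}

\noindent{\bf Stopping.}
Suppose that the number $N$ of entries first exceeds $\alpha^2k$ at time $t_1$. We have $\rho_{t_0}^2\le\bar\rho^2+C\alpha^3k$. Descent and \eqref{eq:close} give $\nm{x^t-\bar x}^2\le C\alpha^2k$ for $t_0\le t<t_1$. By Lemma~\ref{lem:rip}, $b^{t+1}$ is then within $C\alpha\sqrt k$ of $\bar x+\eta\bar g$ on every set of $3k$ indices. The gap $\lambda>\eta\theta$ forces $|\Omega_{t+1}\setminus\bar\Omega|\le C\alpha^2k$. In particular $N\le C\alpha^2k$.

Let $E$ consist of $\Omega_{t_0}\triangle\bar\Omega$ and all indices that enter or leave up to time $t_1$. Then $|E|\le\alpha k$. All sums below run over $t_0\le t<t_1$. By Lemma~\ref{lem:step}(i) and \eqref{eq:static}, $\sum\xi_t^2\le CN$. At least $ck/2$ indices with $|\bar g_l|\ge\theta-o(1)$ are never selected in this period. Averaging over them shows $\tau_t\ge\eta\theta'$, where $\theta'=\theta-\sqrt\alpha$.

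\smallskip\noindent{\bf The gain from one exchange.}
Let $\delta_j^t=(\operatorname{sign}(x_j^t)(x_j^t-\phi_j^t))_+$. Suppose $l$ enters and $j$ leaves in step $t$. We claim that
\begin{equation}\label{eq:gain}
(\phi_l^t)^2-(\phi_j^t)^2\ge(1-\eta^2)\theta'^2-(\delta_j^t)^2 .
\end{equation}
We have $|\phi_l^t|\ge\tau_t/\eta\ge\theta'$. For HTP, $|\phi_j^t|=|x_j^t|\le\tau_t$, and the claim follows. For IHT we may assume $x_j^t\ge\eta\theta'$. Then $b_j^{t+1}\le\tau_t$ gives $-\delta_j^t\le\phi_j^t\le\tau_t/\eta-(1-\eta)\theta'$. The claim follows because $a^2-(a-(1-\eta)\theta')^2$ increases with $a$.

For HTP, $\delta^t=0$. For IHT, the update rule gives $\delta_j^{t+1}\le(1-\eta)\delta_j^t+|\phi_j^{t+1}-\phi_j^t|$. By \eqref{eq:small}, $\nm{(\phi^{t+1}-\phi^t)_E}\le C\sqrt\alpha\,\xi_t$. Also $\nm{\delta^{t_0}}^2\le C\alpha^3k$. Hence $\sum\nm{\delta_E^t}^2\le C\alpha N$.

\smallskip\noindent{\bf The total gain.}
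Let $\tilde x$ be the least-squares solution on $\Omega_t$, let $f_t$ be its squared residual, and let $\tilde\phi=\tilde x+A^\top(y-A\tilde x)$. Lemma~\ref{lem:step}(ii) gives $\nm{\tilde x-x^t}\le C\xi_t$, so $\nm{(\tilde\phi-\phi^t)_E}\le C\sqrt\alpha\,\xi_t$. It also gives $\nm{\phi^t_{P\cup O}}\le C\xi_t$, where $P=\Omega_{t+1}\setminus\Omega_t$ and $O=\Omega_t\setminus\Omega_{t+1}$. The vector $\tilde x+\tilde\phi_P-\tilde\phi_O$ is supported on $\Omega_{t+1}$. Evaluating its residual with \eqref{eq:small} yields
\[
f_{t+1}\le f_t-\nm{\phi_P^t}^2+\nm{\phi_O^t}^2+C\sqrt\alpha\,\xi_t^2 .
\]
Summing and using \eqref{eq:gain}, we get $f_{t_1}\le\bar\rho^2-(\theta^2-\eta^2\theta^2-C\sqrt\alpha)N$. On the other hand, \eqref{eq:static} gives $f_{t_1}\ge\bar\rho^2-(\theta^2-\lambda^2+C\sqrt\alpha)N-o(k)$. Since $\lambda>\eta\theta$, these are incompatible for small $\alpha$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:htp}(b) and \ref{thm:iht}(b)}
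Assume $\gamma>\eta$ and $\eta\chi\le1/4$.

\smallskip\noindent{\bf Case 1: $\gamma\le1$.}
Fix $\beta\in(0,1/2)$ with $(1-\beta)^2\gamma>\eta$. Split $S$ into a set $H$ of $\lceil\beta K\rceil$ indices and the remainder $L$. Let $x^*$ equal $a=(1-\beta)R$ on $L$, and let it equal the constant $a'$ on $H$ that makes $\nm{x^*}=1$. Then
\[
\nm{x_L^*}^2\to s=(1-\beta)^3\gamma>\eta(1-\beta).
\]
Since $1-s>\beta\gamma$, we have $\lim a'/R>1$. Since $\lim Ka^2>\eta$, the dynamic range is at most $\eta^{-1/2}$.

We have $b_S^1=\eta x^*+o(1)$. By \eqref{eq:tau}, the first step selects $o(k)$ indices of $L$. So $B=J_0$ has a positive fraction of $k$ members, and $\tau_0=(1+o(1))\eta R$. Hence $\Omega_1$ differs from $\bar\Omega=H\cup B$ in $o(k)$ indices. Let $G=\lim|B|R^2\le\chi$.

Consider a point $\mu x_H^*+\nu R\one_B$, and put $p=1-G\nu-\mu$. By \eqref{eq:r} and \eqref{eq:g}, up to $o(1)$,
\[
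r=px^*+\mu x_L^*-\nu R\one_B,\quad g_H=px_H^*,\quad g_L=(p+\mu)x_L^*,\quad g_B=(p+s\mu-\nu)R\one_B .
\]
A gradient step restricted to $\bar\Omega$ gives $\mu'=\mu+\eta p$ and $\nu'=(1-\eta)\nu+\eta(p+s\mu)$. Therefore
\begin{align*}
p'&=(1-\eta-\eta G)p+\eta G(\nu-s\mu),\\
\nu'-s\mu'&=(1-\eta)(\nu-s\mu)+\eta(1-s)p,\\
\mu'-\nu'&=(1-\eta)(\mu-\nu)+\eta(1-s)\mu .
\end{align*}
Starting from $\mu=\nu=\eta$, the inequalities $p\ge0$ and $\mu\ge\nu\ge s\mu>0$ are preserved. The recursion is gradient descent on a strongly convex quadratic. It converges to the minimizer $\bar x$, given by $\bar\mu=1/(1+Gs)$ and $\bar\nu=s\bar\mu$.

Let $\rho$ denote the limit of $\nm r$, so that $\rho\le p+\sqrt s\mu+\sqrt G\nu$. Along the recursion, and at $\bar x$,
\begin{equation}\label{eq:margin}
\nu'\ge s\mu+\eta p>\eta(1-\beta)(p+\mu),\qquad \nu'-\eta\rho\ge\mu\sqrt s\big((1-\eta\sqrt G)\sqrt s-\eta\big)>0 .
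\end{equation}
The last inequality uses $\eta\sqrt G\le1/4$ and $s>\eta/2$. The entries of the next $b$ are at least $R\nu'$ on $\bar\Omega$. They equal $\eta a(p+\mu)$ on $L$, and by Theorem~\ref{thm:key}(b) they are at most $\eta R\rho$ elsewhere. These statements hold up to errors that are $o(1)$ on every set of $3k$ indices, and by Lemma~\ref{lem:rip} they survive an $o(1)$ perturbation of the iterate.

By \eqref{eq:margin} and induction, IHT follows the recursion up to $o(1)$ for any fixed number of steps, with $|\Omega_t\triangle\bar\Omega|=o(k)$. For HTP, $x^1=\bar x+o(1)$, because $Q_{S\cup B}$ is well conditioned.

The point $\bar x$ satisfies the assumptions of Lemma~\ref{lem:trap}, with
\[
\lambda=\sqrt\Gamma\,\bar\nu,\qquad\theta=\sqrt\Gamma\max\{(1-\beta)\bar\mu,\ \lim\bar\rho\}.
\]
Indeed, $\eta\theta<\lambda$ is \eqref{eq:margin}, and $\lambda\le\theta$ because $\bar\nu\le\sqrt s\bar\mu\le\lim\bar\rho$. Apply the lemma with $t_0=1$ for HTP and with a large constant $t_0$ for IHT. In the latter case the condition on the entries holds, since $\tau_{t_0-1}$ is at least every unselected entry of $|b^{t_0}|$. Thus at most $\alpha^2k+o(k)$ indices of $L$ are in the support at any time. For small $\alpha$, the squared error always exceeds $s/2>\eta/4$.

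\smallskip\noindent{\bf Case 2: $\gamma>1$.}
Let $x^*$ have $K$ equal entries. In the coordinates $\Phi$, the matrix $A_I$ is within $o(1)$ of the identity plus a bounded matrix whose $(T+2)$-th power vanishes. So $A_I$ is well conditioned and the iterates are bounded.

We show by induction that $x_S^t=o(1)$, and that $r_S^t$ is a multiple of $x^*$ up to $o(1)$. Given this at time $t$, the norm $\rho_t$ is bounded below. Up to an $o(1)$ vector, the entries of $b_S^{t+1}$ are at most $\eta\rho_t/\sqrt K$. By \eqref{eq:tau} and $\gamma>1$, only $o(k)$ true indices are selected. By \eqref{eq:phi}, both $b_S^{t+1}$ and $\phi_S^{t+1}$ are bounded multiples of $x^*$ up to $o(1)$. Hence $x_S^{t+1}=o(1)$, and \eqref{eq:r} completes the induction. The error is therefore at least $1-o(1)$.\qed

\subsection{Proof of Proposition~\ref{prop:start}}
Here $\eta^2<\gamma\le1$. Let $B$ consist of the $k$ false columns most correlated with $y$. Put $\bar\Omega=B$ and $\bar x=R\one_B/(1+\Gamma)$. By Theorem~\ref{thm:key}, $\bar g_B=o(1)$, $\bar g_S=x^*/(1+\Gamma)+o(1)$ and $\bar\rho^2\to1/(1+\Gamma)$. Take
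\[
\lambda=\sqrt\Gamma/(1+\Gamma),\qquad\theta=\lambda\max\{\gamma^{-1/2},\ \sqrt{1+\Gamma}\}.
\]
Then $\eta\theta<\lambda\le\theta$. Start IHT at $\bar x$, or start HTP at the least-squares solution on $B$, and apply Lemma~\ref{lem:trap}.\qed

\section{Proofs for Section~\ref{sec:unit}}
\begin{proof}[Proof of Theorem~\ref{thm:unit}]
Here $b^{t+1}=\phi^t$. By Lemma~\ref{lem:rip}, the iterates are bounded at every fixed time. Put $h=\sqrt\Gamma$, $B=J_0$ and $v=\one_B/\sqrt k$.

Suppose that $\phi^t_S$ is a bounded multiple of $x^*$ up to $o(1)$, and that $\rho_t$ is bounded below. Then $\tau_t$ has order $k^{-1/2}$ by \eqref{eq:tau}. Because $x^*$ is concentrated, only $o(k)$ true indices are selected, and $x_S^{t+1}=\phi_S^t+o(1)$. We use this at every step. In particular, $|B|=k-o(k)$ and $x^1=x^*+hv+o(1)$.

Assume that at an odd time $t$,
\[
x^t=(1+p)x^*+qv+o(1),\qquad0\le p\le q,\quad q>0 .
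\]
Put $z=p+hq$ and $\rho^2=z^2+q^2$. All identities below hold up to $o(1)$.

\smallskip\noindent{\bf The odd step.}
By \eqref{eq:r} and \eqref{eq:phi}, we have $w^t=hqx^*$, $r^t=-zx^*-qv$, $\phi_S^t=(1-hq)x^*$ and $\phi_j^t=R\ip{u^{s(j)}}{r^t}$ on $J$. Let $F=\Omega_{t+1}\setminus S$. Comparison with \eqref{eq:tau} gives
\[
\sum_{j\in F}R^2\big(\rho_t^2-\ip{u^{s(j)}}{r^t}^2\big)=o(1).
\]
Since $z<\rho$, the set $F$ contains only $o(k)$ members of $B$. The same estimate gives $w^{t+1}=\sum_{j\in F}R^2\ip{u^{s(j)}}{r^t}u^{s(j)}=h^2r^t$. Hence, for a unit vector $v'$ supported on $J\setminus B$,
\[
x^{t+1}=(1-hq)x^*+h\rho v',\qquad r^{t+1}=(hq+h^2z)x^*+h^2qv-h\rho v' .
\]

\noindent{\bf The even step.}
By \eqref{eq:phi}, $\phi_S^{t+1}=(1+p')x^*$ and $\phi_B^{t+1}=q'v$, where
\[
p'=h^2z,\qquad q'=h^2(2q+hz),\qquad\text{that is,}\quad(p',q')^\top=W(p,q)^\top .
\]
The vector $w^{t+1}$ vanishes on $J\setminus B$, so the entries of $\phi^{t+1}$ there are at most $R\rho_{t+1}$. A direct computation gives
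\[
q'^2-h^2\rho_{t+1}^2=h^4(2q^2-p^2)>0 .
\]
Thus all but $o(k)$ members of $B$ are selected again, and $x^{t+2}=(1+p')x^*+q'v$ with $0\le p'\le q'$. This completes the induction.

\smallskip\noindent{\bf The threshold.}
With $\omega=(p,q)^\top$, the squared errors at times $t$ and $t+1$ tend to $\omega^\top\omega$ and $h^2q^2+h^2\rho^2=\omega^\top W\omega$. Initially $\omega=(0,h)^\top$, which gives the stated formula. The matrix $W$ is symmetric, positive definite and entrywise positive. Its largest eigenvalue is $\Gamma(3+\Gamma+\sqrt{\Gamma^2+6\Gamma+1})/2$. This increases with $\Gamma$ and equals one at $\Gamma=(3-\sqrt5)/2$, which corresponds to $n\sim n^{**}$.

For divergence at all later times, we use a two-step energy of the kind introduced for symmetric threshold networks \cite{GO}:
\[
\mathcal E(x,x')=\tfrac12\nm{x-x'}^2+\ip{y-Ax}{y-Ax'} .
\]
It is symmetric, and $x^{t+1}$ minimizes $\mathcal E(x^t,\cdot)$ over $k$-sparse vectors. So $\mathcal E(x^t,x^{t+1})$ is non-increasing in $t$. At a fixed odd time, the formulas above show that it tends to $\frac12(\omega^\top\omega-\omega^\top W\omega)$. When $\Gamma>(3-\sqrt5)/2$, this limit goes to $-\infty$ as the odd time increases. Finally, Lemma~\ref{lem:rip} gives $|\mathcal E(x^t,x^{t+1})|\le C\nm{x^t-x^*}^2$ for all $t$. The last claim follows.
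\end{proof}

\end{document}
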